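# A SHORT PROOF OF SECOND-ORDER CONVERGENCE FOR TRUST-REGION-BASED ALGORITHMS FOR EQUALITY-CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis and Vicente proved that a general trust-region algorithm for equality-constrained optimization satisfies the second-order necessary optimality conditions asymptotically along a subsequence. The setting is that of bounded data, uniformly full-rank constraint gradients, exact Lipschitz continuous Hessians, a fraction of optimal decrease for the tangential component, and growth conditions on the quasi-normal component and the multipliers.

This paper gives a shorter proof under the same hypotheses. Two conditions that the original proof uses tacitly, on the domain and on the trust radius, are made explicit. No bound on the penalty parameter is needed. One inequality for the scaled predicted decrease shows that, if this parameter is increased infinitely often, then the iterations that increase it form the desired subsequence. Otherwise the merit function is eventually fixed and the usual unconstrained argument applies.

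**Key words.** Equality-constrained optimization, trust regions, SQP methods, second-order necessary optimality conditions, penalty parameter

**AMS subject classification.** 49M37, 90C30

## 1. Introduction

The global convergence theory of trust-region algorithms for unconstrained optimization has two levels. A fraction of Cauchy decrease gives first-order results (Powell [12]). A fraction of optimal decrease, with exact Hessians, gives second-order results (Sorensen [13], Moré and Sorensen [11]).

Both levels have been reached for the equality-constrained optimization (ECO) problem

$$\text{minimize } f(x)\quad\text{subject to } C(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $C=(c_1,\dots,c_m)^T:\mathbb R^n\to\mathbb R^m$, and $m<n$. Dennis, El-Alem, and Maciel [3] gave the first-order theory for a general algorithm that uses composite steps, an augmented Lagrangian merit function, and the penalty update of El-Alem [6]. Dennis and Vicente [4] gave the second-order theory for that algorithm (see also Vicente [14]). Second-order results for other algorithms are due to Byrd, Schnabel, and Shultz [1], El-Alem [7], and more recently Fang, Na, Mahoney, and Kolar [9] and Dimou and O'Neill [5]. The last two works use second-order correction steps, and none of these results covers the steps allowed in [4].

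Our purpose is to simplify the proof of the main result of [4], its Theorems 3.1 and 3.2. We know of no earlier proof simpler than the original one, which rests on ten lemmas. It supposes that the optimality measure stays above a tolerance and derives from that tolerance a threshold $\alpha$. It then separates the iterations with $\|C(x_k)\|\le\alpha\delta_k$ from the others, where $\delta_k$ is the trust radius, and splits the former again into a gradient case and a curvature case. These distinctions are used to bound the penalty parameter, to bound the radius, and to show that acceptable steps are found.

We need neither these distinctions nor the bound on the penalty parameter. We measure all decreases in units of $\omega_k=\delta_k(\delta_k+\|C(x_k)\|)$ and show that, at every iteration and for every $\rho\ge0$,

$$\frac{pred(s_k;\rho)}{\omega_k}\ \ge\ \tau_k-\kappa u_k+b\rho u_k^2 .$$

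Here $\tau_k\ge0$ is the scaled tangential decrease, $u_k\ge0$ is the scaled infeasibility, and $\kappa,b$ are positive constants. Approximate second-order optimality follows when $\tau_k$ and $u_k$ are both small. The penalty parameter $\rho$ is increased only when the left-hand side is negative at $\rho/2$, and this forces $\tau_k$ and $u_k$ to be $\mathcal O(1/\rho)$. So growth of the penalty parameter is itself evidence of convergence.

Several ingredients are not new. The estimates in Lemmas 3.1 and 3.2 are rescaled forms of estimates in [3], [4], [6], [12]. The identity (2.10) is standard [11], and so is the argument for a fixed merit function. Treating bounded and unbounded penalty parameters separately is familiar from first-order analyses, such as those of Yuan [15] and El-Alem [8]. Model decrease divided by a power of the radius is used as an optimality measure by Cartis, Gould, and Toint [2]. Our contribution is the scaling by $\omega_k$ and its use to remove the case analysis and the penalty bound from the second-order theory. Apart from Taylor's theorem, the only result we quote is the characterization (2.4) of trust-region solutions.

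We write $\ell(x,\lambda)=f(x)+\lambda^TC(x)$ for the Lagrangian and $\nabla C(x)$ for the $n\times m$ matrix of constraint gradients. A subscript $k$ means evaluation at $(x_k,\lambda_k)$. Norms are Euclidean, and no constant, including those in $\mathcal O(\cdot)$, depends on $k$.

Section 2 contains the algorithm, the assumptions, and two preliminary lemmas. Section 3 contains the convergence proof. Section 4 shows by an example that a condition on the trust radius left implicit in [4] cannot be dropped.

## 2. Algorithm and general assumptions

### 2.1. Decomposition of the step

Let the columns of $W_k$ be a basis of the null space of $\nabla C_k^T$, and let

$$q_k(s)=\ell_k+\nabla_x\ell_k^Ts+\tfrac12s^TH_ks$$

be the model of the Lagrangian. The step is $s_k=s_k^{\mathsf n}+W_k\bar s_k^{\mathsf t}$. Its two components are judged by the decreases

$$N_k=\|C_k\|^2-\|C_k+\nabla C_k^Ts_k^{\mathsf n}\|^2,\qquad T_k=q_k(s_k^{\mathsf n})-q_k(s_k).$$

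Note that $\nabla C_k^Ts_k^{\mathsf n}=\nabla C_k^Ts_k$. Fix $r\in(0,1)$ and positive constants $\sigma,\beta_1,\beta_2,\kappa_1,\kappa_2,\kappa_3$.

The quasi-normal component must satisfy

$$\|s_k^{\mathsf n}\|\le r\delta_k,\qquad \|s_k^{\mathsf n}\|\le\kappa_1\|C_k\|,\qquad \nabla_x\ell_k^Ts_k^{\mathsf n}\le\kappa_2\|C_k\|\delta_k, \tag{2.1}$$

and the fraction of Cauchy decrease condition

$$N_k\ge\sigma\max\left\{\|C_k\|^2-\|C_k+\nabla C_k^Td\|^2:\ d=-t\nabla C_kC_k,\ t\ge0,\ \|d\|\le r\delta_k\right\}. \tag{2.2}$$

For the tangential component, put $\bar g_k=W_k^T(\nabla_x\ell_k+H_ks_k^{\mathsf n})$ and consider the subproblem

$$\text{minimize } \bar g_k^T\bar s+\tfrac12\bar s^TW_k^TH_kW_k\bar s\quad\text{subject to } \|W_k\bar s\|\le\tilde\delta_k. \tag{2.3}$$

Its objective equals $q_k(s_k^{\mathsf n}+W_k\bar s)-q_k(s_k^{\mathsf n})$. We allow any radius $\tilde\delta_k\in[(1-r)\delta_k,(1+r)\delta_k]$, which includes the choice made in [4].

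Let $\bar s_k^*$ be a global solution of (2.3) and $-T_k^*\le0$ the optimal value. By the characterization of Gay [10] and Sorensen [13], there is a multiplier $\gamma_k\ge0$ such that

$$B_k:=W_k^T(H_k+\gamma_kI)W_k\succeq0,\qquad B_k\bar s_k^*=-\bar g_k,\qquad \gamma_k\big(\tilde\delta_k-\|W_k\bar s_k^*\|\big)=0. \tag{2.4}$$

The fraction of optimal decrease condition is

$$T_k\ge\beta_1T_k^*,\qquad \|W_k\bar s_k^{\mathsf t}\|\le\beta_2\tilde\delta_k. \tag{2.5}$$

Thus $\|s_k\|\le\kappa_0\delta_k$ with $\kappa_0=r+\beta_2(1+r)$. Finally, the trial change in the multipliers must satisfy

$$\|\Delta\lambda_k\|\le\kappa_3\delta_k. \tag{2.6}$$

### 2.2. General trust-region algorithm

The merit function is $L(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2$. Its actual and predicted decreases are

$$ared(s_k;\rho)=L(x_k,\lambda_k;\rho)-L(x_k+s_k,\lambda_k+\Delta\lambda_k;\rho),$$

$$pred(s_k;\rho)=q_k(0)-q_k(s_k)-\Delta\lambda_k^T(C_k+\nabla C_k^Ts_k)+\rho N_k. \tag{2.7}$$

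**Algorithm 2.1.** Choose $x_0$, $\lambda_0$, $\delta_0>0$, $\rho_{-1}\ge1$, $\bar\rho>0$, $\alpha_1,\eta_1\in(0,1)$, and $0<\delta_{min}\le\delta_{max}$. For $k=0,1,2,\dots$:

1. Compute $s_k^{\mathsf n}$ satisfying (2.1) and (2.2). Stop if $\|W_k^T\nabla_x\ell_k\|+\|C_k\|+\gamma_k=0$.
2. If $\|W_k^T\nabla_x\ell_k\|+\gamma_k=0$, set $\bar s_k^{\mathsf t}=0$. Otherwise compute $\bar s_k^{\mathsf t}$ satisfying (2.5). Compute $\Delta\lambda_k$ satisfying (2.6).
3. If $pred(s_k;\rho_{k-1}/2)\ge0$, set $\rho_k=\rho_{k-1}$. Otherwise set $\rho_k=\bar\rho-2\,pred(s_k;0)/N_k$.
4. If $ared(s_k;\rho_k)/pred(s_k;\rho_k)<\eta_1$, reject the step: keep $x_k$ and $\lambda_k$, and set $\delta_{k+1}=\alpha_1\|s_k\|$. Otherwise accept it: set $x_{k+1}=x_k+s_k$ and $\lambda_{k+1}=\lambda_k+\Delta\lambda_k$, and choose $\delta_{k+1}\in[\max\{\delta_{min},\delta_k\},\delta_{max}]$.

This is Algorithm 2.1 of [4]. The penalty test is written there as $pred(s_k;\rho_{k-1})\ge\frac12\rho_{k-1}N_k$, which is equivalent by (2.7).

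**General assumptions.** An open set $\Omega$ contains all the segments $[x_k,x_k+s_k]$, and the following hold.

- **A.1** $f$ and $C$ are of class $C^2$ on $\Omega$.
- **A.2** $\nabla C(x)$ has rank $m$ on $\Omega$.
- **A.3** $f$, $C$, their first and second derivatives, and $(\nabla C^T\nabla C)^{-1}$ are bounded on $\Omega$.
- **A.4** $\{W_k\}$, $\{H_k\}$, and $\{\lambda_k\}$ are bounded.
- **A.5** $H_k=\nabla^2_{xx}\ell_k$, and the second derivatives of $f$ and $C$ are Lipschitz continuous on $\Omega$.
- **A.6** $\delta_k\le\delta_{max}$ for all $k$, and $\delta_k\to0$ if all steps from some iteration on are rejected.

Assumptions A.1–A.5 are those of [4]. The other two conditions are used there without being listed. The segments are needed for the Taylor expansions in its Lemma 3.3, and the two parts of A.6 are used in its Lemmas 3.5 and 3.9. Assumption A.6 holds automatically if $\delta_0\le\delta_{max}$ and $\alpha_1\|s_k\|\le\theta\delta_k$ for a fixed $\theta<1$. The latter is true when $\alpha_1\kappa_0<1$, and also when $\|s_k\|\le\delta_k$ for all $k$.

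**Lemma 2.1.** *Under the general assumptions, either $\rho_k=\rho_{k-1}$ or $\rho_k>\rho_{k-1}+\bar\rho$. In both cases*

$$pred(s_k;\rho_k)\ge\tfrac12N_k. \tag{2.8}$$

*Proof.* If $C_k=0$, then $s_k^{\mathsf n}=0$, $N_k=0$, and $pred(s_k;\rho)=T_k\ge0$, so the test in Step 3 is passed. If $C_k\neq0$, then $N_k>0$ by (2.2) and A.2. Hence a failed test means $-2\,pred(s_k;0)/N_k>\rho_{k-1}$. It then gives $\rho_k>\rho_{k-1}+\bar\rho$ and $pred(s_k;\rho_k/2)=\bar\rho N_k/2>0$. So $pred(s_k;\rho_k/2)\ge0$ always. Add $\rho_kN_k/2$ and use $\rho_k\ge1$. ∎

### 2.3. Tangential decrease and optimality

We define the unit of decrease, the scaled infeasibility, and the scaled tangential decrease by

$$\omega_k=\delta_k(\delta_k+\|C_k\|),\qquad u_k=\frac{\|C_k\|\delta_k}{\omega_k}=\frac{\|C_k\|}{\delta_k+\|C_k\|},\qquad \tau_k=\frac{T_k}{\omega_k}. \tag{2.9}$$

Substituting (2.4) in the objective of (2.3) gives

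$$2T_k^*=(\bar s_k^*)^TB_k\bar s_k^*+\gamma_k\tilde\delta_k^2. \tag{2.10}$$

In particular, $T_k^*>0$ unless $\bar g_k=0$ and $\gamma_k=0$. So at an iteration that does not stop, either $C_k\ne0$ and $N_k>0$, or $C_k=0$ and $pred(s_k;\rho_k)=T_k>0$. In both cases $s_k\neq0$ and $pred(s_k;\rho_k)>0$. Thus Step 4 is well defined and the radii stay positive.

**Lemma 2.2.** *Under the general assumptions, if $u_k\to0$ and $\tau_k\to0$ along a subsequence, then $\|W_k^T\nabla_x\ell_k\|+\|C_k\|+\gamma_k\to0$ along it.*

*Proof.* Along the subsequence,

$$\frac{\|C_k\|}{\delta_k}=\frac{u_k}{1-u_k}\to0,\qquad \frac{T_k}{\delta_k^2}=\frac{\tau_k}{1-u_k}\to0 .$$

Since $\delta_k\le\delta_{max}$, also $C_k\to0$ and $T_k\to0$. For the other two terms we may ignore the iterations where both vanish, so (2.5) holds.

By (2.10) and $\tilde\delta_k\ge(1-r)\delta_k$, we get $\gamma_k\to0$ and $(\bar s_k^*)^TB_k\bar s_k^*\to0$. The positive semidefinite matrices $B_k$ are therefore bounded along the subsequence, and

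$$\|\bar g_k\|^2=\|B_k\bar s_k^*\|^2\le\|B_k\|\,(\bar s_k^*)^TB_k\bar s_k^*\to0 .$$

Finally, $\|W_k^T\nabla_x\ell_k-\bar g_k\|=\|W_k^TH_ks_k^{\mathsf n}\|=\mathcal O(\|C_k\|)\to0$ by (2.1). ∎

## 3. Global convergence

We need a lower bound on the predicted decrease and an upper bound on its error. Both hold at every iteration.

**Lemma 3.1.** *Under the general assumptions, there are constants $b,\kappa>0$ such that $N_k\ge bu_k^2\omega_k$ and*

$$\frac{pred(s_k;\rho)}{\omega_k}\ge\tau_k-\kappa u_k+b\rho u_k^2\qquad\text{for all }\rho\ge0. \tag{3.1}$$

*Proof.* Let $\nu\ge1$ bound $\|\nabla C_k\|$, $\|(\nabla C_k^T\nabla C_k)^{-1}\|$, and $\|H_k\|$. Set

$$p=\nabla C_kC_k,\qquad t=\frac{r\delta_k}{\nu^2(\delta_k+\|C_k\|)} .$$

Then $\|tp\|\le r\delta_k$, $t\nu^2\le1$, and $\|p\|^2\ge\|C_k\|^2/\nu$. Taking $d=-tp$ in (2.2) gives

$$\frac{N_k}{\sigma}\ge2t\|p\|^2-t^2\|\nabla C_k^Tp\|^2\ge t\|p\|^2\ge\frac{r}{\nu^3}\,\frac{\delta_k\|C_k\|^2}{\delta_k+\|C_k\|}=\frac r{\nu^3}u_k^2\omega_k .$$

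This is the first claim, with $b=\sigma r/\nu^3$. In particular $\|C_k+\nabla C_k^Ts_k\|\le\|C_k\|$. Hence (2.1) and (2.6) give

$$\begin{aligned}pred(s_k;0)&=T_k-\nabla_x\ell_k^Ts_k^{\mathsf n}-\tfrac12(s_k^{\mathsf n})^TH_ks_k^{\mathsf n}-\Delta\lambda_k^T(C_k+\nabla C_k^Ts_k)\\&\ge T_k-\kappa\|C_k\|\delta_k,\end{aligned}$$

with $\kappa=\kappa_2+\frac12\nu r\kappa_1+\kappa_3$. Add $\rho N_k$ and divide by $\omega_k$. ∎

**Lemma 3.2.** *Under the general assumptions, there is a constant $\kappa'>0$ such that*

$$pred(s_k;\rho_k)-ared(s_k;\rho_k)\le\kappa'\rho_k\|s_k\|\,\omega_k. \tag{3.2}$$

*Proof.* Write $C(x_k+s_k)=v+e$ with $v=C_k+\nabla C_k^Ts_k$. The left-hand side of (3.2) equals

$$\big[\ell(x_k+s_k,\lambda_k)-q_k(s_k)\big]+\Delta\lambda_k^Te+\rho_k\big(2v^Te+\|e\|^2\big).$$

By Taylor's theorem and A.3–A.5, the bracket is $\mathcal O(\|s_k\|^3)$ and $\|e\|=\mathcal O(\|s_k\|^2)$. Also $\|\Delta\lambda_k\|\le\kappa_3\delta_k$, $\|v\|\le\|C_k\|$, $\rho_k\ge1$, and $\|s_k\|\le\kappa_0\delta_k\le\kappa_0\delta_{max}$. Each term is therefore $\mathcal O\big(\rho_k\|s_k\|^2(\delta_k+\|C_k\|)\big)$, which is $\mathcal O(\rho_k\|s_k\|\omega_k)$. ∎

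We can now prove the main result.

**Theorem 3.1.** *Let the general assumptions hold. If Algorithm 2.1 does not stop, then*

$$\liminf_{k\to\infty}\left(\|W_k^T\nabla_x\ell_k\|+\|C_k\|+\gamma_k\right)=0. \tag{3.3}$$

*If the penalty parameter is increased infinitely often, then the expression in (3.3) tends to zero along the whole subsequence of iterations that increase it.*

*Proof.* By Lemma 2.2, it suffices to find a subsequence along which $u_k\to0$ and $\tau_k\to0$.

*Case I. The penalty parameter is increased infinitely often.* Then $\rho_k\to\infty$ by Lemma 2.1. At each increase $pred(s_k;\rho_{k-1}/2)<0$, so (3.1) gives

$$\tau_k+\tfrac12b\rho_{k-1}u_k^2<\kappa u_k .$$

Since $\tau_k\ge0$, it follows that $u_k<2\kappa/(b\rho_{k-1})$ and $\tau_k<\kappa u_k$. Both tend to zero along these iterations.

*Case II. $\rho_k=\rho$ for all large $k$.* Put $\pi_k=pred(s_k;\rho_k)/\omega_k>0$. By (2.8) and Lemma 3.1,

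$$u_k^2\le2\pi_k/b,\qquad \tau_k\le\pi_k+\kappa u_k .$$

So it is enough to show that $\liminf\pi_k=0$. Suppose instead that $\pi_k\ge\epsilon>0$ and $\rho_k=\rho$ for all $k\ge k_0$.

If step $k\ge k_0$ is rejected, then (3.2) gives

$$(1-\eta_1)\epsilon\,\omega_k\le(1-\eta_1)\,pred(s_k;\rho)<pred(s_k;\rho)-ared(s_k;\rho)\le\kappa'\rho\|s_k\|\,\omega_k .$$

Hence $\delta_{k+1}=\alpha_1\|s_k\|>\alpha_1(1-\eta_1)\epsilon/(\kappa'\rho)$. Accepted steps do not reduce the radius, so

$$\delta_k\ge\delta_*:=\min\left\{\delta_{k_0},\ \frac{\alpha_1(1-\eta_1)\epsilon}{\kappa'\rho}\right\}>0\qquad(k\ge k_0).$$

By A.6, infinitely many steps are then accepted. From $k_0$ on, each accepted step lowers $L(x_k,\lambda_k;\rho)$ by at least $\eta_1\epsilon\omega_k\ge\eta_1\epsilon\delta_*^2$, and each rejected step leaves it unchanged. This is impossible, because $L(x_k,\lambda_k;\rho)\ge\ell_k$ is bounded below by A.3 and A.4. ∎

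The statement about limit points follows by continuity. As in [4], it presupposes that the functions involved are regular at those points.

**Theorem 3.2.** *Let the general assumptions hold, and let Algorithm 2.1 generate a bounded infinite sequence $\{x_k\}$ with $W_k=W(x_k)$ and $\lambda_k=\lambda(x_k)$. Suppose that, at the limit points of $\{x_k\}$, the functions $W$, $\lambda$, $f$, $C$ and the first two derivatives of $f$ and $C$ are defined and continuous, and the columns of $W(x)$ form a basis of the null space of $\nabla C(x)^T$. Then some limit point $x_*$ has the following properties:*

- $C(x_*)=0$;
- $W(x_*)^T\nabla f(x_*)=0$;
- $\nabla_{xx}^2\ell(x_*,\lambda(x_*))$ *is positive semidefinite on the null space of* $\nabla C(x_*)^T$.

*If also $\nabla_x\ell(x_*,\lambda(x_*))=0$, then the second-order necessary optimality conditions for (1.1) hold at $x_*$.*

*Proof.* Take a subsequence that realizes (3.3) and converges, and call its limit $x_*$. Along it $C_k\to0$ and $W_k^T\nabla f_k=W_k^T\nabla_x\ell_k\to0$, which gives the first two properties. Since $\gamma_k\to0$, the positive semidefinite matrices $B_k$ in (2.4) converge to $W(x_*)^T\nabla^2_{xx}\ell(x_*,\lambda(x_*))W(x_*)$. This gives the third property. The last assertion is the definition of the second-order necessary conditions. ∎

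If the algorithm stops at $x_k$, then the stopping test and (2.4) give the same three properties at $x_k$, with $W_k$ and $\lambda_k$.

## 4. An example concerning the trust radius

Condition (2.5) allows steps longer than $\delta_k$, so the rule $\delta_{k+1}=\alpha_1\|s_k\|$ need not shrink the radius. The following example shows that (3.3) can fail without the second part of A.6.

Let $x=(y,z)$, $f(x)=\sin z$, and $C(x)=y$. Take $x_0=0$, $\lambda_k=0$, $W_k=(0,1)^T$, $\delta_0=\delta_{max}=\pi$, $\alpha_1=\frac12$, $\beta_1=1$, and $\beta_2=2$. Assumptions A.1–A.5 hold on the open ball of radius $7$ about the origin.

At $x_0$ we have $s_0^{\mathsf n}=0$, $\bar g_0=1$, and $H_0=0$. The rule of [4] gives $\tilde\delta_0=\pi$, so $T_0^*=\pi$. The step $\bar s_0^{\mathsf t}=-2\pi$ satisfies (2.5). Its predicted decrease is $2\pi$ and its actual decrease is $0$, so it is rejected and $\delta_1=\pi$. The same iteration can be repeated forever, with $\|W_k^T\nabla_x\ell_k\|=1$ throughout.

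## 5. Concluding remarks

Theorems 3.1 and 3.2 recover the global convergence results of [4] under the hypotheses used in their original proof. The argument uses no upper bound on the penalty parameter, no threshold on $\|C_k\|/\delta_k$, and no Cauchy estimate for the tangential component. It also identifies a convergent subsequence of the optimality measure when the penalty parameter is unbounded. The reset value $\delta_{min}$ plays no role, so both theorems remain true with $\delta_{min}=0$. We have not revisited the local analysis of [4] or its study of the subproblem for the linearized constraints.
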